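# A Universal Stein Correction for Adaptive Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive fits to Gaussian data come with oracle inequalities, but seldom with a guarantee of never being worse than least squares. We show how to add this guarantee to an arbitrary estimator. Given any estimator of a $p$-variate normal mean with known variance $\sigma^2$, we construct another whose total quadratic risk nowhere exceeds that of least squares. Its risk at $\theta$ exceeds the largest risk of the given estimator on the segment from $0$ to $\theta$ by at most $C\sigma^2$, where $C$ is a large absolute constant. For unknown variance and a scale equivariant estimator, the same holds if of order $\log^5p$ residual degrees of freedom are reserved for the correction. Order $\log p$ is necessary. Under these conditions, exact domination of least squares raises the maximum risk over any star-shaped set, and the maximum regret against any class of linear smoothers, by at most $C\sigma^2$. This supplies a Stein-type refinement for each of Beran's adaptive fits to a large replicated two-way layout.

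*Keywords and phrases:* Minimaxity, estimated risk, oracle inequality, Stein's differential inequality, aggregation, unknown variance.

## 1. Introduction

Shrinkage estimation offers two kinds of guarantee. The older one, from James and Stein (1961), is exact: whatever the means, the risk is no larger than that of least squares. The newer one is adaptive: the risk nearly matches that of the best member of a rich class of candidates. Exact results usually rest on an explicit solution of the differential inequality of Stein (1981). Adaptive estimators are defined by optimization and are often discontinuous, so that route is rarely open to them.

The two guarantees meet in Beran's (ms.) study of ASP (adaptive shrinkage on penalty bases) fits to two-way layouts, which builds on Beran and Dümbgen (1998). These fits minimize estimated risk over penalty bases and shrinkage classes, and they attain the oracle risk asymptotically. With two nominal factors the ASP fit is essentially an estimator of Stein (1966), whose finite-sample refinement subtracts 2 from each count of degrees of freedom. In his Section 3.3, Beran leaves open whether the other adaptive fits admit such refinements.

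We take the aim of such a refinement to be exact domination of least squares, at a cost in the risk bound that stays bounded as the dimension grows. We show that this aim can be met without using any structure of the estimator. The correction has three stages:

- Mix translates of the given estimator, so that the estimated risk improvement is bounded below in terms of a Lipschitz statistic.
- Combine these mixtures over all larger noise levels into a *safety net*. The net satisfies Stein's inequality and recovers a fixed fraction of any large improvement.
- Move from the net toward the given estimator through a sequence of blends that use less and less auxiliary noise. The margin of the net pays for the blends, while the remaining deficit falls geometrically to a constant.

The closest earlier work is of three kinds.

a) *Exactly minimax shrinkage.* Berger (1976) treated general quadratic loss. George (1986) and Bhagwat, Strawderman and George (2026) shrink toward several targets. Zhou and Hwang (2005) and Maruyama (2014) constructed minimax thresholding rules; the Besov rate of Zhou and Hwang uses a different tuning constant and carries a logarithmic factor. Tibshirani and Rosset (2019) noted domination for scalar shrinkage tuned by estimated risk. Blockwise James–Stein rules combine domination with adaptation over ellipsoids (Tsybakov (2009), Chapter 3). Each of these results concerns a particular form of shrinkage.

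b) *Restricted risk.* Hodges and Lehmann (1952) and Bickel (1984) asked how well one can do at favored parameter values under a cap on the maximum risk. For star-shaped sets and the tightest possible cap, we answer this to within an additive constant in every dimension.

c) *Aggregation.* Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018) proved sharp oracle inequalities for linear or affine candidates. Including least squares among the candidates leaves a positive remainder, so these inequalities do not give domination.

The proof borrows several devices: auxiliary noise (Breiman (1992), Nemirovski (2000)), the analysis of exponential weights by Stein's identity (Leung and Barron (2006), Dalalyan and Tsybakov (2008)), and the $Q$-aggregation criterion (Dai, Rigollet and Zhang (2012)). The assembly of the net is modeled on the localization formula for Schrödinger operators (Cycon et al. (1987)).

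### 1.1. Model and risk envelope

Observe $Y\sim N(\theta,\sigma^2I_n)$. Let $Q$ be positive semidefinite with largest eigenvalue 1, and put
$$\langle x,y\rangle=x'Qy,\qquad |x|^2=x'Qx,\qquad d=\operatorname{tr}Q .$$
The Euclidean norm is $\|\cdot\|$, so that $\|Qx\|\le|x|\le\|x\|$. The *relative risk* of an estimator is
$$r(\theta,\sigma;\hat\theta)=\sigma^{-2}E|\hat\theta-\theta|^2 .$$
Least squares, $\hat\theta=Y$, has relative risk $d$.

A linear transformation reduces any nonsingular covariance matrix known up to scale, and any quadratic loss, to this form. Singular $Q$ lets $Y$ contain residual contrasts from which an estimator may estimate the variance.

A *procedure* is a family $\delta=\{\delta_\sigma:\sigma>0\}$ of measurable maps from $\mathbb R^n$ to $\mathbb R^n$. Its *risk envelope* is
$$\bar r(\theta,\sigma;\delta)=\sup_{u\ge\sigma}r(\theta,u;\delta_u).\tag{1.1}$$
The procedure is *scale equivariant* if $\delta_\sigma(y)=\sigma\delta_1(y/\sigma)$. In that case
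$$\bar r(\theta,\sigma;\delta)=\sup_{0<t\le1}r(t\theta,\sigma;\delta_\sigma).\tag{1.2}$$
Any single estimator designed for a known $\sigma$ extends to a scale equivariant procedure.

### 1.2. Examples of risk bounds

By (1.2), a risk bound that is nondecreasing along rays from the origin also bounds the envelope of a scale equivariant procedure.

*Example 1: Oracle inequalities.* The relative risk of a linear estimator $AY$ is $\operatorname{tr}(A'QA)+\sigma^{-2}|(A-I)\theta|^2$. This is nondecreasing along rays. So is its infimum over any class of matrices, with or without an added penalty depending on $A$.

*Example 2: Maximum risks.* Call a set *star-shaped* if it contains $t\theta$, $0<t\le1$, whenever it contains $\theta$. A bound that is constant on such a set and infinite elsewhere is nondecreasing along rays. Examples are centered ellipsoids, Besov balls, and the sets of sparse vectors, low rank matrices and monotone arrays.

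### 1.3. Outline of the paper

Section 2 states the main theorem, its limits, and its consequences for two-way layouts. Section 3 develops two ways of mixing arbitrary estimators. Section 4 constructs the correction and proves the theorems. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

## 2. Corrected Estimators and Their Risks

### 2.1. The correction theorem

**THEOREM 2.1.** *There are absolute constants $C,c$ such that the following hold for every $n$, every $Q$ and every procedure $\delta$.*

*a) Suppose that $\sigma$ is known. There is an estimator $\delta^*(Y)$ such that, for every $\theta$,*
$$r(\theta,\sigma;\delta^*)\le\min\{d,\ \bar r(\theta,\sigma;\delta)+C\}.\tag{2.1}$$

*b) Suppose that $\sigma$ is unknown and that $\delta_\sigma$ does not depend on $\sigma$. Let $V\sim\sigma^2\chi^2_\nu$, $\nu\ge1$, be independent of $Y$. There is an estimator $\delta^*(Y,V)$ such that, for every $\theta$ and $\sigma$,*
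$$r(\theta,\sigma;\delta^*)\le\min\Big\{d,\ \bar r(\theta,\sigma;\delta)+C+Cd\exp\Big(-\frac{c\nu}{\log^4(2d)}\Big)\Big\}.\tag{2.2}$$
*In particular, (2.1) holds for every $\theta$ and $\sigma$ when $\nu\ge C\log^5(2d)$.*

Only measurability is asked of $\delta$. Hard thresholding, model selection and data-driven choices of basis are all allowed. One corrected estimator inherits, simultaneously, all bounds of the types in Section 1.2 that a scale equivariant $\delta$ satisfies.

Two consequences, for $Q=I_p$ and known variance, illustrate the scope.

- Su and Candès (2016) proved that SLOPE has maximum risk $(2+o(1))\sigma^2k\log(p/k)$ over $k$-sparse means, without knowledge of $k$, when $k/p\to0$. The same sharp bound is therefore attained by an estimator that is never worse than least squares.
- For any $N$ orthogonal projections, Leung and Barron (2006) attain the smallest of their risks plus $4\sigma^2\log N$. An estimator that is never worse than least squares therefore attains it plus $(4\log N+C)\sigma^2$.

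### 2.2. Limits to correction

The additive constant, the envelope and the growth condition on $\nu$ each have a reason.

**THEOREM 2.2.** *Let $n=p$ and $Q=I_p$.*

*a) The constant in (2.1) cannot be less than 2.*

*b) Let $\sigma=1$. For every $p$ there is an estimator $\delta$ such that every $\delta^*$ with $\sup_\theta r(\theta,1;\delta^*)\le p$ satisfies*
$$\sup_\theta\,[r(\theta,1;\delta^*)-r(\theta,1;\delta)]\ge p-1 .$$

*c) Let $V$ be as in Theorem 2.1b. If $\delta^*(Y,V)$ has relative risk at most $p$ for all $\theta$ and $\sigma$, then $r(0,1;\delta^*)\ge 2^{-\nu-2}p$.*

By part b, the envelope cannot be replaced by the risk itself. The estimator $\delta\equiv0$ has envelope zero at the origin, so part c shows that a bounded cost requires $\nu\ge\log_2p-O(1)$. We do not close the gap between $\log p$ and $\log^5p$.

### 2.3. Two-way layouts

Consider a complete balanced Gaussian layout with $p=p_1p_2\ge3$ cells, mean matrix $M$, and cell averages of variance $\sigma^2$. As in Beran (ms.), let $R(\hat M,M,\sigma^2)$ be the mean squared error per cell, so that least squares has risk $\sigma^2$.

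**THEOREM 2.3.** *Let $\hat M$ be any scale equivariant estimator. Suppose that $\sigma$ is known, or that $\hat M$ leaves unused $\nu\ge C\log^5p$ orthonormal residual contrasts. There is an estimator $\hat M^*$ with the following properties.*

*a) $R(\hat M^*,M,\sigma^2)<\sigma^2$ for every $M$, and for every $\sigma$ if $\sigma$ is unknown.*

*b) Let $\mathcal M$ be any star-shaped set. Let $R_0(M,\sigma^2)$ be either zero or the infimum of the risks over any class of linear estimators. Then*
$$\sup_{M\in\mathcal M}[R(\hat M^*,M,\sigma^2)-R_0(M,\sigma^2)]\le\sup_{M\in\mathcal M}[R(\hat M,M,\sigma^2)-R_0(M,\sigma^2)]+\frac{C\sigma^2}{p}.$$

The theorem applies to the penalized least squares, monotone score, bi-nested and bi-monotone ASP fits, with or without adaptation over annihilators. With two or more observations per cell there are at least $p$ residual contrasts. For large $p$ the required number can be reserved, and the rest still estimate $\sigma^2$ consistently. The asymptotic upper bounds on risk in Beran's Theorems 2.1b and 3.1 then hold for fits that strictly dominate least squares in finite samples.

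We do not claim that $\hat M^*$ dominates $\hat M$. The constants produced by the proof are large, and the construction is not designed for efficient computation.

## 3. Mixing Arbitrary Estimators

### 3.1. Fields and gains

A *field* is a bounded measurable map $h:\mathbb R^n\to\mathbb R^n$. It defines the estimator $Y+h(Y)$. Let $Z\sim N(0,I_n)$, and write
$$P_vh(y)=Eh(y+\sqrt vZ),\qquad \operatorname{div}h=\sum_{i,j}Q_{ij}\partial_jh_i .$$
For $\alpha>0$ and $v>0$, define the *gain*
$$G^\alpha_vh=-2\operatorname{div}P_vh-\alpha P_v|h|^2,\qquad G_v=G_v^1 .$$
For Lipschitz $h$ the definition extends to $v=0$. Statements involving $G^\alpha_0$ are understood almost everywhere. Stein's differential inequality is $G_0h\ge0$.

The semigroup property and Gaussian integration by parts give
$$G^\alpha_{u+v}h=P_uG^\alpha_vh,\qquad r(\theta,\sqrt v;Y+h(Y))=d-G_v^{1/v}h(\theta).\tag{3.1}$$
For fixed $\tau>0$, they also give
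$$G^\alpha_\tau h(y)=-E\,\ell^\alpha\big(h(y+\sqrt\tau Z),Z\big),\qquad \ell^\alpha(h,z)=\alpha|h|^2+2\tau^{-1/2}\langle z,h\rangle .\tag{3.2}$$

**LEMMA 3.1.** *Let $H(x,z)$ be bounded, measurable, and Lipschitz in $z$ uniformly in $x$. Then $F(y)=EH(y+\sqrt\tau Z,Z)$ is a Lipschitz field, and*
$$G_0^\alpha F(y)\ge-E\big[\ell^\alpha(H,Z)-2\tau^{-1/2}\operatorname{div}_zH\big],$$
*where $H$ and its derivative are evaluated at $(y+\sqrt\tau Z,Z)$.*

*Proof.* Write $F(y)=\int\phi_\tau(x-y)H(x,(x-y)/\sqrt\tau)\,dx$, where $\phi_\tau$ is the $N(0,\tau I_n)$ density. Weak differentiation in $y$ gives
$$\partial_jF_i=\tau^{-1/2}E[Z_jH_i-\partial_{z_j}H_i],$$
which is bounded. Combine this with $|F|^2\le E|H|^2$. ∎

No derivative in $x$ appears. This is why the estimators being mixed need no regularity.

### 3.2. Mixing translates

**LEMMA 3.2.** *For every field $g$ there are a Lipschitz field $h$ and a 6-Lipschitz function $\rho\ge0$ such that*
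$$G_{1/2}\,g\le\rho^2\le G_0h+12 .$$
*The values of $h$ lie in the closed convex hull of $0$ and the values of $g$. Its Lipschitz constant is bounded in terms of $n$ and $\sup\|g\|$.*

*Proof.* Take $\tau=1/4$. Put $g_\omega(x)=g(x+\omega)$ for $\omega\in\mathbb R^n$, and add one further index $*$ with $g_*=0$. Let $\Pi$ be the equal mixture of $N(0,I_n/4)$ and the point mass at $*$. With $\ell_\omega=\ell^1(g_\omega(x),z)$, define a probability measure $\hat\Pi$ and its mean field by
$$\hat\Pi(d\omega)\propto e^{-\ell_\omega/16}\,\Pi(d\omega),\qquad H(x,z)=\int g_\omega(x)\,\hat\Pi(d\omega).$$
Let $h$ be the field given by Lemma 3.1. Differentiation shows that
$$-4\operatorname{div}_zH=\int\|Q(g_\omega-H)\|^2d\hat\Pi\le\int|g_\omega-H|^2d\hat\Pi .$$
Hence $G_0h(y)\ge-E\int\ell_\omega\,d\hat\Pi$.

By the Gibbs variational inequality, every probability measure $\Psi$ satisfies
$$\int\ell_\omega\,d\hat\Pi\le\int\ell_\omega\,d\Psi+16\,\mathrm{KL}(\Psi\|\Pi).$$
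The point mass at $*$ has divergence $\log2$. The measure $N(y'-y,I_n/4)$ has divergence $\log2+2\|y'-y\|^2$. These two choices, with (3.1) and (3.2), give
$$G_0h(y)+12\ge\max\{0,\ G_{1/2}\,g(y')-36\|y'-y\|^2\}\quad\text{for all }y' .$$
Take $\rho(y)=\sup_{y'}\{[G_{1/2}\,g(y')]_+^{1/2}-6\|y'-y\|\}$. The lower bound on $\rho^2$ follows by setting $y'=y$. The upper bound follows from $(s-t)^2\le s^2-t^2$ for $s\ge t\ge0$. ∎

### 3.3. Blending two fields

When the variance is unknown, so is the relevant value of $\alpha$ in (3.1). The next blend works for an interval of values at once.

For $0\le\psi<1$ and $0<\pi<1$, let $\mathrm{kl}(\psi,\pi)$ be the Kullback–Leibler divergence between the Bernoulli laws with these means, and put
$$\Delta(\psi,\pi)=\frac{(\pi-\psi)^2}{|\pi-\psi|+\psi(1-\psi)}\le1 .$$
Both functions are convex in $\pi$.

**LEMMA 3.3.** *Let $f,g$ be fields, let $\pi:\mathbb R^n\to(0,1)$ be measurable, and let $\tau>0$ and $0\le\eta\le1/16$. There is a Lipschitz field $F$, with values in the closed convex hull of those of $f$ and $g$, such that for all $\psi\in[0,1)$ and $|\alpha-1|\le\eta$,*
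$$G^\alpha_0F\ge(1-\psi)G^\alpha_\tau f+\psi G^\alpha_\tau g-P_\tau\Big[\frac{16}\tau\mathrm{kl}(\psi,\pi)+64\eta^2|f|^2\Delta(\psi,\pi)\Big].$$

*Proof.* Fix $x$, and write $f,g,\pi$ for their values at $x$. Put
$$D=g-f,\qquad m=|g|^2-|f|^2,\qquad\Lambda^\alpha=\ell^\alpha(g,z)-\ell^\alpha(f,z)=\Lambda^1+(\alpha-1)m .$$
Let $H=f+wD$, where $w$ minimizes over $[0,1]$ the strictly convex function
$$J(w)=w\Lambda^1-\tfrac14w(1-w)|D|^2+\eta|m|\,|w-\pi|+\frac{16}\tau\mathrm{kl}(w,\pi).$$

The minimizer is interior, and the two middle terms of $J$ are convex. The first-order condition therefore shows that $\log[w/(1-w)]$ is a nonincreasing, $(\tau/16)$-Lipschitz function of $\Lambda^1$. Since $\nabla_z\Lambda^1=2\tau^{-1/2}QD$, it follows that
$$-2\tau^{-1/2}\operatorname{div}_zH\le\tfrac14w(1-w)|D|^2 .$$
Also $\ell^\alpha(H,z)=\ell^\alpha(f,z)+w\Lambda^\alpha-\alpha w(1-w)|D|^2$, and $\alpha\ge3/4$. Thus
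$$\ell^\alpha(H,z)-2\tau^{-1/2}\operatorname{div}_zH\le\ell^\alpha(f,z)+w\Lambda^\alpha-\tfrac12w(1-w)|D|^2.\tag{3.3}$$

Put $t=\min\{|w-\psi|,|\pi-\psi|\}$ and
$$b=w(1-w)+\psi(1-\psi)+(w-\psi)^2=w+\psi-2w\psi\ \ge\ \max\{t,\psi(1-\psi)\}.$$
Strong convexity gives $J(w)+\frac14(w-\psi)^2|D|^2\le J(\psi)$. The triangle inequality gives $|\psi-\pi|-|w-\pi|+|w-\psi|\le2t$. Together these yield
$$(w-\psi)\Lambda^\alpha-\tfrac12w(1-w)|D|^2\le\frac{16}\tau\mathrm{kl}(\psi,\pi)+2\eta t|m|-\tfrac14b|D|^2.\tag{3.4}$$
Because $|m|\le|D|^2+2|f||D|$ and $2\eta t\le b/8$, the last two terms sum to at most
$$4\eta t|f||D|-\tfrac18b|D|^2\le32\eta^2|f|^2t^2/b\le64\eta^2|f|^2\Delta(\psi,\pi).$$
Insert (3.4) into (3.3), and apply Lemma 3.1 and (3.2). ∎

## 4. Finite-Sample Risk Bounds

Both parts of Theorem 2.1 follow from one result, in which the true variance $a$ may slightly exceed its nominal value 1. Set
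$$K=\lceil\log_2(2d)\rceil,\qquad\eta=\frac1{128K^2},\qquad\mathcal B=\{x\in\operatorname{range}Q:\ |x|\le5d\}.$$

**THEOREM 4.1.** *Let $\{\delta^{(v)}:v\ge1\}$ be any estimators. There is a Lipschitz field $f$ with values in $\mathcal B$ such that $G_0f\ge0$ and, for every $\theta$ and every $a\in[1,1+\eta]$,*
$$G_a^{1/a}f(\theta)\ge d-\sup_{v\ge1}r\big(\theta,\sqrt{v+a-1};\delta^{(v)}\big)-C.\tag{4.1}$$

**PROOF.** *First step: truncation.* Project $\delta^{(v)}(y)-y$ orthogonally onto the range of $Q$, and then radially into $\sqrt v\,\mathcal B$. Call the result $g_v(y)$.

Consider noise variance $v'=v+a-1\le2v$. If $\sqrt{v'}|Z|\le5d\sqrt v$, the truncation does not increase the loss. Otherwise $|Z|^2>25d^2/2$, and the new loss is at most $4v'|Z|^2$. Since $E|Z|^4\le3d^2$, the relative risk increases by less than 1. Define
$$\Gamma=\Gamma(\theta,a)=d-1-\sup_{v\ge1}r\big(\theta,\sqrt{v+a-1};\delta^{(v)}\big).$$
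Then $\Gamma\le d$, and by (3.1),
$$G_{v'}^{1/v'}g_v(\theta)\ge\Gamma\quad\text{for all }v\ge1.\tag{4.2}$$

Call $(\theta,a)$ *favorable* if $\Gamma\ge10^4$. At other pairs, (4.1) follows from $G_0f\ge0$, because $G_a^{1/a}f\ge P_aG_0f$. If no pair is favorable, take $f=0$. Assume from now on that one is.

*Second step: Lipschitz statistics at every scale.* For $j\ge1$, apply Lemma 3.2 to $\tilde g_j(y)=2^{-j-1}g_{4^j}(2^jy)$, obtaining $\tilde h_j$ and $\tilde\rho_j$. With $c_j=\frac12-2\cdot4^{-j}\ge0$, define
$$h_j(y)=2^{-j}(P_{c_j}\tilde h_j)(2^{-j}y),\qquad\rho_j(y)=(P_{c_j}\tilde\rho_j)(2^{-j}y).$$
The fields $h_j$ take values in $\mathcal B$ and are uniformly Lipschitz. The function $\rho_j$ has Lipschitz constant at most $6\cdot2^{-j}$. Jensen's inequality gives
$$G_0h_j\ge4^{-j}(\rho_j^2-12).\tag{4.3}$$

Let $Y_1\sim N(\theta,(a+1)I_n)$. Then $E\rho_j(Y_1)=P_{b_j}\tilde\rho_j(2^{-j}\theta)$, where $b_j=\frac12+4^{-j}(a-1)\le\frac34$. The Gaussian Poincaré inequality says that an $L$-Lipschitz function of $Z$ has variance at most $L^2$. With $v=4^j$, it yields
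$$[E\rho_j(Y_1)]^2+27\ \ge\ G_{b_j+1/2}\,\tilde g_j(2^{-j}\theta)=\tfrac12G_{v'}^{1/(2v)}g_v(\theta)\ \ge\ \Gamma/2 .$$
At a favorable pair, therefore,
$$s:=\inf_jE\rho_j(Y_1)\quad\text{satisfies}\quad s\ge70,\qquad\Gamma\le3s^2.\tag{4.4}$$

*Third step: the safety net.* Define
$$\zeta_j(y)=\exp\Big\{-\sum_{i\ge j}[35-\rho_i(y)]_+\Big\},\qquad\chi_j=2^{-j-2}\zeta_j,\qquad f_0=\sum_{j\ge1}\chi_jh_j .$$
Using any favorable pair, $\rho_i(y)\ge70-6\cdot2^{-i}E\|Y_1-y\|$. For each $y$ the exponent thus has finitely many nonzero terms. Hence $\zeta_j>0$, and $\log\zeta_j$ is $(12\cdot2^{-j})$-Lipschitz.

Since $\sum\chi_j\le1/4$, the field $f_0$ is Lipschitz with values in $\mathcal B$, and $2|f_0|^2\le\frac12\sum\chi_j|h_j|^2$. By the product rule and (4.3),
$$G_0^2f_0\ge\sum_j\chi_j\big[G_0h_j+\tfrac12|h_j|^2-24\cdot2^{-j}|h_j|\big]\ge\frac14\sum_j\beta_j(\rho_j^2-300),$$
where $\beta_j=8^{-j}\zeta_j$ and the superscript 2 is the value of $\alpha$.

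If $\rho_j<30$, then $\beta_j\le8e^{-5}\beta_{j+1}\le\beta_{j+1}/18$. Such indices carry at most $1/18$ of $\sum\beta_j$, so $\sum\beta_j\rho_j^2\ge850\sum\beta_j$. It follows that $\sum\beta_j(\rho_j^2-300)\ge\frac12\beta_1(\rho_1^2+1)$. We conclude that
$$G_0^2f_0\ge S^2/64,\qquad\text{where } S=\zeta_1^{1/2}\max\{1,\inf_j\rho_j\}>0.\tag{4.5}$$

*Fourth step: successive blends.* Put $\epsilon_k=2^{1-k}$ for $1\le k\le K$, and $\epsilon_{K+1}=0$. Then $\tau_k=\epsilon_k-\epsilon_{k+1}\ge2^{-k}$. Let $X=2^{-14}S^2$, and for $x>0$ define
$$o_k(x)=3\min\{1,(2^{-k}x)^2\},\qquad q_k(x)=\frac{o_k(x)}{1+o_k(x)} .$$
Summing two geometric series gives
$$\sum_k2^ko_k(x)\le12x.\tag{4.6}$$

For $k=1,\dots,K$, let $f_k$ be the field that Lemma 3.3 produces from
$$f_{k-1},\qquad\bar g_k=\frac{g_{1+\epsilon_k}}{1+\epsilon_k},\qquad\pi_k=P_{1-\epsilon_k}[q_k(X)],\qquad\tau_k,\qquad\eta .$$
All these fields take values in $\mathcal B$. The required field is $f=f_K$.

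Fix $\theta$ and $b>0$. Let $W$ be a standard Brownian motion in $\mathbb R^n$, and put $Y_k=\theta+W(b+\epsilon_k)$. From now on $X$, $S$, $\zeta_1$ and $\rho_j$ are evaluated at $Y_1$, so that $\pi_k(Y_k)=E[q_k(X)\mid Y_k]$. Apply $P_{b+\epsilon_{k+1}}$ to Lemma 3.3 and use convexity in $\pi$. This gives
$$\begin{aligned}G^\alpha_{b+\epsilon_{k+1}}f_k(\theta)\ge{}&(1-\psi)G^\alpha_{b+\epsilon_k}f_{k-1}(\theta)+\psi G^\alpha_{b+\epsilon_k}\bar g_k(\theta)\\&-16\cdot2^kE\,\mathrm{kl}(\psi,q_k(X))-64\eta^2E\big[|f_{k-1}(Y_k)|^2\Delta(\psi,q_k(X))\big].\end{aligned}\tag{4.7}$$
The fields do not depend on $\psi$ or $\alpha$. We use (4.7) twice, with different choices of these numbers.

*Fifth step: Stein's inequality.* For $0\le k\le K$, write
$$A_k=G_{b+\epsilon_{k+1}}f_k(\theta),\qquad B_k=E|f_k(Y_{k+1})|^2,\qquad\mu_k=\eta(1-k/K).$$
Take $\psi=0$ and $\alpha=1+\mu_k$ in (4.7). Since $\mathrm{kl}(0,q_k)\le o_k$, $\Delta\le1$ and $64\eta^2\le\eta/(2K)$,
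$$A_k-\mu_kB_k\ge A_{k-1}-\mu_{k-1}B_{k-1}+\frac\eta{2K}B_{k-1}-16\cdot2^kE\,o_k(X).$$
By (4.5), $A_0-\mu_0B_0\ge256\,EX$. By (4.6), the subtracted expectations sum to at most $192\,EX$. Hence
$$G_bf(\theta)=A_K\ge\frac\eta{2K}\sum_{k=0}^{K-1}B_k\ge0.\tag{4.8}$$
Letting $b\downarrow0$ proves that $G_0f\ge0$.

*Sixth step: recovering the gain.* Let $(\theta,a)$ be favorable. In (4.7) take $b=a$, $\alpha=1/a$ and $\psi=\psi_k=q_k(x)$, where $x=2^{-14}s^2$. Because $a(1+\epsilon_k)\ge a+\epsilon_k$, inequality (4.2) gives
$$G^{1/a}_{a+\epsilon_k}\bar g_k(\theta)\ge\Gamma/(1+\epsilon_k)\ge(1-\epsilon_k)\Gamma .$$
Also $G^{1/a}_{a+1}f_0\ge0$ by (4.5). Iterating (4.7) yields
$$G^*:=G_a^{1/a}f(\theta)\ge\Gamma-\kappa_K\Gamma-\mathcal E_1-\mathcal E_2.\tag{4.9}$$
Here $\kappa_0=1$, $\kappa_k=(1-\psi_k)\kappa_{k-1}+\psi_k\epsilon_k$, and
$$\mathcal E_1=16\sum_{k=1}^K2^kE\,\mathrm{kl}(\psi_k,q_k(X)),\qquad\mathcal E_2=64\eta^2\sum_{k=1}^KE\big[|f_{k-1}(Y_k)|^2\Delta(\psi_k,q_k(X))\big].$$
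We bound the three losses in turn.

*The term $\kappa_K\Gamma$.* As long as $2^k\le x$, we have $\psi_k=3/4$, and induction gives $\kappa_k\le3\cdot2^{-k}$. Let $k_0$ be the last such index in $\{1,\dots,K\}$, or $0$ if there is none. Later steps average with numbers $\epsilon_k\le2^{-k_0}$. Therefore
$$\kappa_K\le3\cdot2^{-k_0}\le\max\{6/x,\ 3/(2d)\}.$$
By (4.4) and $\Gamma\le d$, it follows that $\kappa_K\Gamma\le C$.

*The term $\mathcal E_1$.* Put $T=\sum_j|\rho_j-E\rho_j|$. This is a 6-Lipschitz function of $Y_1$, and $ET\le6\sqrt3$. An $L$-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ (Boucheron, Lugosi and Massart (2013), Theorem 5.6). Hence
$$Ee^{cT^2}\le C.\tag{4.10}$$
By (4.4), $|\inf_j\rho_j-s|\le T$ and $-\log\zeta_1\le T$. There are two cases.

- If $T\le s/2$, then every $\rho_j\ge35$, so $\zeta_1=1$ and $|S-s|\le T$. Thus $\max(S,s)\,|\log(S/s)|\le3T$.
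- If $T>s/2$, then $e^{-T/2}\le S\le s+T\le3T$ and $\log s\le T/2$. Thus $\max(S,s)\,|\log(S/s)|\le3T^2$.

For Bernoulli laws with odds $o$ and $o'$, Taylor expansion in the log odds bounds the divergence by $\frac12\max(o,o')\log^2(o/o')$. Here $|\log[o_k(X)/o_k(x)]|\le4|\log(S/s)|$. By (4.6) and (4.10),
$$\mathcal E_1\le CE\big[\max(S,s)^2\log^2(S/s)\big]\le CE(T^2+T^4)\le C .$$

*The term $\mathcal E_2$.* The ratio $q_k(X)/\psi_k$ lies between $1$ and $(S/s)^4$. When $T\le s/2$, this gives
$$\Delta(\psi_k,q_k(X))\le o_k(x)\,[q_k(X)/\psi_k-1]^2\le CT^2/s^2 .$$
When $T>s/2$, the final bound holds because $\Delta\le1$.

Split the next expectation according to whether $T^2$ exceeds a large constant times $K$. Since $|f_{k-1}|\le5d\le5\cdot2^K$, inequality (4.10) gives
$$E\big[|f_{k-1}(Y_k)|^2T^2\big]\le CK(B_{k-1}+1).$$
Now use (4.8) with $b=a$, the inequality $A_K\le G^*$, and $\eta K^2=1/128$:
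$$\mathcal E_2\le\frac{C\eta^2K}{s^2}\Big(\frac{2K}\eta G^*+K\Big)\le\frac{C(G^*+1)}{s^2}.$$

If $G^*\ge\Gamma$, then (4.1) holds. Otherwise $G^*\le3s^2$ by (4.4), so $\mathcal E_2\le C$. Then (4.9) gives $G^*\ge\Gamma-C$, which is (4.1). ∎

**PROOF OF THEOREM 2.1.** *Part a.* Rescale so that $\sigma=1$. Apply Theorem 4.1 to $\delta^{(v)}=\delta_{\sqrt v}$, and put $\delta^*=Y+f(Y)$. Both bounds follow from (3.1) with $a=1$.

*Part b.* Let $\xi$ be an independent Beta$(\nu/4,\nu/4)$ variable. Then $\xi V$ and $(1-\xi)V$ are independent $\sigma^2\chi^2_{\nu/2}$ variables. Divide each by $\nu/2+2$ to obtain $U_1$ and $U_2$. This normalization gives $EU_2^2=\sigma^2EU_2$.

Let $\gamma=(1+\eta)^{1/4}$, and let $\hat s^2$ be the largest integer power of $\gamma$ not exceeding $\gamma^{-2}U_1$. For each of the countably many values of $\hat s$, let $f_{\hat s}$ be the field given by Theorem 4.1 when $\delta^{(v)}(y)=\delta(\hat sy)/\hat s$ for all $v$. Define
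$$\tilde\delta=Y+\lambda\,\hat s\,f_{\hat s}(Y/\hat s),\qquad\lambda=\min\{1,U_2/\hat s^2\}.$$

Condition on $U_1$, and choose units in which $\hat s=1$. Write $a$ for the variance in these units, and $f=f_{\hat s}$. Given $U_2$ as well, $d$ minus the relative risk of $\tilde\delta$ equals
$$\lambda\,G_af(\theta)+(\lambda-\lambda^2/a)\,P_a|f|^2(\theta).\tag{4.11}$$

Write $\lambda=U_2\varphi(U_2)$, where $\varphi(u)=\min(1,1/u)$ is nonincreasing. Then
$$E(\lambda^2-a\lambda)\le E[(U_2-a)U_2\varphi(U_2)]\le\varphi(a)E[(U_2-a)U_2]=0 .$$
Thus (4.11) has nonnegative mean over $U_2$, whatever the value of $U_1$. This proves that $r(\theta,\sigma;\tilde\delta)\le d$.

Let $\Omega_i$ be the event $\gamma^{-1}\le U_i/\sigma^2\le\gamma$. Gamma tail bounds give $P(\Omega_i^c)\le Ce^{-c\nu\eta^2}$. The relative bias of $U_i$, which is at most $4/\nu$, does not affect this bound, because the bound is trivial unless $\nu\eta^2$ is large.

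On $\Omega_1$ we have $\gamma\le a\le\gamma^4=1+\eta$, so (4.11) is nonnegative for every $U_2$. On $\Omega_1\cap\Omega_2$ we also have $\lambda=1$. There (4.11) equals $G_a^{1/a}f(\theta)$, which is at least $d-\bar r-C$ by (4.1). Consequently
$$d-r(\theta,\sigma;\tilde\delta)\ge P(\Omega_1\cap\Omega_2)\,[d-\bar r-C]_+\ge d-\bar r-C-Cd\,e^{-c\nu\eta^2}.$$
Since $\eta^2\ge c/\log^4(2d)$, this is (2.2) for $\tilde\delta$. Finally take $\delta^*=E[\tilde\delta\mid Y,V]$. This average over $\xi$ involves no unknown parameter and does not increase the risk. ∎

**PROOF OF THEOREM 2.2.** *Part a.* For $p=2$, least squares is admissible (Stein (1956)). Any estimator with relative risk at most 2 everywhere therefore has relative risk 2 at the origin. The envelope of $\delta\equiv0$ is zero there.

*Part b.* Let $\delta$ round $Y$ to the lattice $L\mathbb Z^p$, with $L$ so large that the risk at lattice points is at most $1/2$. Suppose that $\delta^*$ has risk at most $p$ everywhere and at most $p-1/2$ on the lattice.

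For a lattice point $\theta_0$, put $F(u)=E_{\theta_0+u}\|\delta^*-\theta_0\|^2$. The function
$$e^{\|u\|^2/2}F(u)=E\big[e^{u'Z}\|\delta^*(\theta_0+Z)-\theta_0\|^2\big]$$
is convex. It is at most $p-1/2$ at the origin and at most $e^{1/2}(\sqrt p+1)^2$ on the unit sphere. Hence, for $\|u\|\le1$,
$$F(u)\le p-\tfrac12+e^{1/2}(\sqrt p+1)^2\|u\| .$$

The risk at $\theta_0+u$ is at most $(F(u)^{1/2}+\|u\|)^2$. It is therefore at most $p-1/4$ on balls of a common positive radius about all lattice points. Under the prior $N(0,AI_p)$, the probability of these balls stays bounded away from zero as $A\to\infty$. This contradicts the convergence of the Bayes risk $pA/(1+A)$ to $p$. Thus the risk of $\delta^*$ exceeds $p-1/2$ at some lattice point.

*Part c.* Take $\sigma^2=1/4$ and the prior $N(0,\frac34I_p)$. Then $Y\sim N(0,I_p)$, and averaging the risk bound over the prior gives
$$\tfrac3{16}p+E\|\delta^*-\tfrac34Y\|^2\le\tfrac14p .$$
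By the triangle inequality in $L^2$, $E\|\delta^*\|^2\ge p/4$. At $(\theta,\sigma)=(0,1)$ the law of $Y$ is the same. Moreover, the density of $\chi^2_\nu/4$ is at most $2^\nu$ times that of $\chi^2_\nu$. Hence $r(0,1;\delta^*)\ge2^{-\nu}p/4$. ∎

**PROOF OF THEOREM 2.3.** Let $Y$ consist of the cell averages and the residual contrasts that $\hat M$ uses, the latter scaled to have variance $\sigma^2$. Take $Q=\operatorname{diag}(I_p,0)$, so that $d=p$. If $\sigma$ is unknown, form $V$ from the reserved contrasts. Theorem 2.1 and (1.2) give an estimator whose risk per cell is at most
$$\min\Big\{\sigma^2,\ \sup_{0<t\le1}R(\hat M,tM,\sigma^2)+C\sigma^2/p\Big\}.$$

Let $\hat M^*$ give weight $1-1/p$ to this estimator and weight $1/p$ to the James–Stein estimator. When $\sigma$ is unknown, the latter uses the variance estimate $V/(\nu+2)$. For $p\ge3$ its risk per cell is everywhere below $\sigma^2$ (James and Stein (1961)). By convexity of the loss, part a holds, and the second bound in the display increases by at most $\sigma^2/p$.

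Part b follows because, for $M\in\mathcal M$ and $0<t\le1$, we have $tM\in\mathcal M$ and $R_0(tM,\sigma^2)\le R_0(M,\sigma^2)$. ∎

## REFERENCES

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46** 30–59.

Beran, R. (ms.). Adaptively denoising discrete two-way layouts. University of California, Davis.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26** 1826–1856.

Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* **4** 223–226.

Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* **12** 864–879.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

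Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* **87** 738–754.

Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators.* Springer.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.* **40** 1878–1905.

Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* **40** 2327–2355.

Dalalyan, A. S. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning* **72** 39–61.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14** 188–205.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23** 396–407.

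James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

Maruyama, Y. (2014). $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738** 85–277. Springer.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

Stein, C. (1966). An approach to the recovery of inter-block information in balanced incomplete block designs. In *Research Papers in Statistics: Festschrift for J. Neyman* 351–366. Wiley.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

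Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* **44** 1038–1068.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* **114** 697–712.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* **33** 101–125.
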